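\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\spC}{\mathbb{C}}
\newcommand{\spR}{\mathbb{R}}
\newcommand{\VV}{\bm{\mathcal{V}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Os}{O^{\star}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normF}[1]{\lVert#1\rVert_{\mathrm{F}}}
\newcommand{\resMR}{\mathrm{res}^{\mathsf{MR}}}
\newcommand{\resNKS}{\mathrm{res}^{\mathsf{NKS}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}

\title{Lower bounds on the accuracy and cost of the best
low-rank-modified Galerkin method for the Lyapunov equation}
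\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lund and Palitta introduced low-rank-modified Galerkin methods as an inexpensive
substitute for the minimal residual (MR) method for Lyapunov equations. The best
member of this family, called NKS, uses the modification with the smallest
Frobenius residual norm. Making it affordable was left as an open problem. We
prove worst-case lower bounds on both its accuracy and its cost. First, for every
odd step $m$ there are real symmetric problems, with condition number exponential
in $m$, on which every modification leaves a residual at least
$(1-\eps)\sqrt{(m+1)/2}$ times that of MR. Second, computing the NKS residual norm
is NP-hard for real symmetric negative definite matrices already at step two, when
the block size is part of the input. Third, for complex stable matrices and a
rank-one constant term, it is NP-hard to approximate this norm within a factor
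proportional to $K$, where $K$ is any sufficiently large fixed bound on the
condition number of the eigenvector matrix. The third result holds for
polynomially conditioned equations, and also when only stabilizing modifications
are allowed.
\end{abstract}

\noindent\textbf{Novelty statement.} No rule for choosing a low-rank modification
stays within a constant factor of MR on all symmetric problems. Optimizing over the
modifications is NP-hard, although MR, which optimizes over a larger set, is a
linear least squares problem.

\section{Introduction}\label{sec:intro}
This paper concerns Krylov subspace methods for the Lyapunov equation
\begin{equation}\label{eq:lyap}
AX+XA^*+\bm C\bm C^*=0,
\end{equation}
with stable $A\in\spC^{n\times n}$ and $\bm C\in\spC^{n\times r}$. Our notation
largely follows \cite{LunP24}: bold letters denote vectors and block vectors, and
calligraphic letters denote block matrices. We write $\norm{\cdot}$ for the
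Euclidean and spectral norms, $\normF{\cdot}$ for the Frobenius norm, and
$\norm{\cdot}_*$ for the sum of the singular values.

Equation \eqref{eq:lyap} is central to model reduction and control; see
\cite{Sim16} for a survey. Projection methods approximate its solution by
$X_m=\VV_mY\VV_m^*$, where $\VV_m$ is an orthonormal basis of the $m$th block Krylov
subspace of $A$ and $\bm C$. The Galerkin method obtains $Y$ from a small Lyapunov
equation. The minimal residual (MR) method \cite{HuR92,LinS13} minimizes the
Frobenius norm of
\[
R=AX_m+X_mA^*+\bm C\bm C^*
\]
over all $Y$. It is more expensive, and its solution can be indefinite
\cite{PalS20}.

For linear systems, a low-rank modification (LRM) of the projected matrix turns the
Galerkin method into the minimal residual one \cite{SimG96,FroLS20}. Lund and
Palitta \cite{LunP24} carried this device over to \eqref{eq:lyap} and proposed two
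modifications. The pseudo-minimal residual (PMR) one is explicit and follows MR
closely in their symmetric experiments. The nearest Kronecker sum (NKS) one
minimizes $\normF{R}$ over all modifications, and does much better than PMR on a
strongly nonsymmetric benchmark. It is computed there by a general-purpose
optimizer, and the design of an efficient procedure, possibly based on sketching,
is suggested as future work.

We ask how close the best modification comes to MR, and whether it can be found
efficiently. We are not aware of an earlier lower bound for either question. The
analysis in \cite{LunP24} bounds from above the distance between the Kronecker forms
of PMR and MR. The related problem of residual-minimizing ADI shifts is treated by
numerical optimization in \cite{Kur19}. NP-hardness is known for static output
feedback \cite{BloT97,BarS26}, but there stabilization itself is hard, whereas a
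stabilizing LRM is obtained by pole placement. Closer to our proofs are the
hardness of quadratic optimization over unimodular vectors \cite{ZhaH06} and of
one-dimensional phase retrieval with side information \cite{SahC91}. The work here
consists in making such a problem appear inside the LRM family, where the
modification is unconstrained and the objective is dictated by the Arnoldi process.

Section~\ref{sec:framework} describes the residuals that an LRM can produce. In
Section~\ref{sec:gap} we separate all modifications from MR for symmetric $A$.
Section~\ref{sec:hard} contains two hardness results, one for symmetric $A$ with
growing block size and one for nonnormal $A$ with $r=1$. We discuss their scope in
Section~\ref{sec:conclusions}.

\section{Residuals in the low-rank modification framework}\label{sec:framework}
We assume that $m$ steps of the block Arnoldi process can be taken without
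breakdown, as is the case in all our examples. Thus $\bm C=\bm V_1\Gamma$ and
\begin{equation}\label{eq:arnoldi}
A\VV_m=\VV_m\HH_m+\bm V_{m+1}H_{m+1,m}\bm E_m^*,\qquad \bm E_j=\bm e_j\otimes I_r,
\end{equation}
with $H_{m+1,m}$ nonsingular. The LRM method computes $Y$ from
\begin{equation}\label{eq:mod}
(\HH_m+\MM)Y+Y(\HH_m+\MM)^*+\bm E_1\Gamma\Gamma^*\bm E_1^*=0,
\end{equation}
where $\MM=\bm M\bm E_m^*$ and $\bm M\in\spC^{mr\times r}$. We call $\bm M$
\emph{admissible} if \eqref{eq:mod} has a unique solution, which is then Hermitian.
We call it \emph{stabilizing} if $\HH_m+\MM$ is stable, in which case it is
admissible and $Y$ is positive semi-definite. Define
\[
\resMR_m:=\min_Y\normF{R},\qquad
\resNKS_m:=\inf_{\bm M\text{ admissible}}\normF{R}.
\]
Replacing each $\bm V_j$ by another orthonormal basis of its range does not change
the set of LRM approximations.

Combining \eqref{eq:arnoldi} and \eqref{eq:mod} gives, for any $\MM$ and
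Hermitian $Y$,
\begin{equation}\label{eq:half}
R=R_{1/2}+R_{1/2}^*,\qquad
R_{1/2}=(\bm V_{m+1}H_{m+1,m}\bm E_m^*-\VV_m\MM)\,Y\VV_m^* .
\end{equation}
This factorization is known; see \cite[Proposition~1]{LunP24} and, for oblique
projections, \cite{WolPL13}. We need the following consequence.

\begin{proposition}\label{prop:inertia}
The residual of an admissible modification has at most $r$ positive and at most $r$
negative eigenvalues.
\end{proposition}
\begin{proof}
For $\MM=\bm M\bm E_m^*$, the matrix $R_{1/2}$ has rank at most $r$, and the
Hermitian form of $R$ vanishes on its kernel.
\end{proof}

For $r=1$ and $\bm C=\bm c$ we also need a converse. Given a polynomial
$p(\omega)$, put $\hat p:=p(-\ii A)\bm c$. The map $p\mapsto\hat p$ is a bijection
from the polynomials of degree at most $m$ onto the range of $\VV_{m+1}$, and
multiplication by $\ii\omega$ corresponds to multiplication by $A$.

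\begin{lemma}\label{lem:poly}
Let $r=1$ and let $u,v$ be polynomials of degree at most $m$.
\begin{enumerate}
\item[(a)] If $\hat u\hat u^*-\hat v\hat v^*$ is the residual of some
$\VV_mY\VV_m^*$, then $|u|^2-|v|^2=1$ on $\spR$.
\item[(b)] If $|u|^2-|v|^2=1$ on $\spR$, and $u$ has degree $m\ge1$ with all zeros in
the open upper half plane, then $\hat u\hat u^*-\hat v\hat v^*$ is the residual of a
stabilizing modification at step $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar q$ denote $q$ with conjugated coefficients. Identifying $\hat p\hat q^*$
with $p(\omega)\bar q(\omega')$ extends to a linear bijection between the matrices
$\VV_{m+1}Z\VV_{m+1}^*$ and the polynomials of degree at most $m$ in each variable.
The residuals correspond to $1+\ii(\omega-\omega')\chi(\omega,\omega')$, with $\chi$
of degree at most $m-1$ in each variable. These are exactly the polynomials that
equal $1$ for $\omega=\omega'$. This proves (a).

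In (b), it follows that $R=\hat u\hat u^*-\hat v\hat v^*$ is the residual of some
$\VV_mY\VV_m^*$, and $Y$ is Hermitian because $A$ is stable. The leading
coefficients of $u$ and $v$ have equal moduli, so after multiplying $v$ by a
unimodular constant they agree. Then $q=(u+v)/\sqrt2$ has degree $m$,
$s=(u-v)/\sqrt2$ has smaller degree, and $R=\hat q\hat s^*+\hat s\hat q^*$.
Define $\bm M$ and $\alpha\neq0$ by
\[
\hat q=\alpha(\bm V_{m+1}H_{m+1,m}-\VV_m\bm M).
\]
Computing $\bm V_{m+1}^*R$ in two ways gives $\alpha\hat s^*=\bm e_m^*Y\VV_m^*$.
Computing $\VV_m^*R\VV_m$ in two ways then gives \eqref{eq:mod}.

It remains to prove stability. Let $(\lambda,\bm y)$ be an eigenpair of
$\HH_m+\MM$, and write $\VV_m\bm y=\hat p$. By \eqref{eq:arnoldi},
$(\ii\omega-\lambda)p(\omega)=\alpha^{-1}y_m\,q(\omega)$. As $p\ne0$, we obtain
$q(-\ii\lambda)=0$. On the closed lower half plane $v/u$ is analytic and bounded,
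and $|v/u|<1$ on $\spR$. By the maximum principle $|v/u|<1$ on that half plane, so
$q$ has no zeros there. Hence $\re\lambda<0$.
\end{proof}

\section{Distance to the minimal residual method}\label{sec:gap}
By Proposition~\ref{prop:inertia}, an LRM residual has at most $2r$ nonzero singular
values, whereas the MR residual can have $(m+1)r$. We construct a problem in which
the sum of the singular values cannot be made small, while MR is free to spread it
evenly.

\begin{theorem}\label{thm:gap}
Let $m$ be odd, $r\ge1$, and $0<\eps<1$. There are a real symmetric negative
definite $A$ of order $(m+1)r$, with condition number at most $(5/\eps)^m$, and a
real $\bm C$ with $r$ columns, such that for every Hermitian $Y$
\begin{equation}\label{eq:nuclear}
\norm{R}_*\ge(1-\eps)\sqrt{(m+1)r}\;\resMR_m>0 .
\end{equation}
In particular,
\[
\resNKS_m\ge(1-\eps)\sqrt{\frac{m+1}{2}}\;\resMR_m .
\]
\end{theorem}
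\begin{proof}
First let $r=1$. For $0<t_1<\dots<t_{m+1}$ and $\sigma>0$, set
\[
A=-\diag(t_j),\qquad w_j=\sqrt{t_j},\qquad
c_j=\frac{\sigma}{w_j\prod_{k\ne j}(t_k-t_j)} .
\]
The Arnoldi process does not break down, since the $t_j$ are distinct and the $c_j$
are nonzero. By partial fractions,
\begin{equation}\label{eq:pf}
\sum_k\frac{w_kc_k}{z+t_k}=\frac{\sigma}{\prod_k(z+t_k)} .
\end{equation}
Expanding at $z=\infty$ shows that $\bm w^TA^p\bm c=0$ for $p<m$, so the range of
$\VV_m$ is $\bm w^\perp$. A Hermitian $R$ is the residual of the matrix $X$ with
entries $(c_jc_k-R_{jk})/(t_j+t_k)$, and $X$ has the form $\VV_mY\VV_m^*$ if and only
if $X\bm w=0$. By \eqref{eq:pf}, this condition reads
\begin{equation}\label{eq:constraint}
\sum_k\Omega_{jk}R_{jk}=\beta_j\ \text{ for all }j,\qquad
\Omega_{jk}:=\frac{2w_jw_k}{t_j+t_k},\quad
\beta_j:=\frac{\sigma^2}{t_j\prod_{k\ne j}(t_k^2-t_j^2)} .
\end{equation}
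Since $\Omega_{jj}=1$, the matrix $\diag(\beta_j)$ satisfies \eqref{eq:constraint},
while the zero matrix does not. Thus $0<\resMR_m\le\norm{\bm\beta}$. Taking the real
part of the alternating sum of the equations \eqref{eq:constraint}, we find that
every Hermitian residual satisfies
\begin{equation}\label{eq:dual}
\sum_j(-1)^{j-1}\beta_j=\tr(\Xi R)\le\norm{\Xi}\,\norm{R}_*,\qquad
\Xi_{jk}:=\frac{(-1)^{j-1}+(-1)^{k-1}}{2}\,\Omega_{jk}.
\end{equation}

We now arrange the eigenvalues in widely separated close pairs. Let $\rho=1+4/\eps$
and $\tau_\ell=\rho^{2\ell}$ for $1\le\ell\le(m+1)/2$, and put
\[
t_{2\ell-1}=\tau_\ell,\qquad
t_{2\ell}^2=\tau_\ell^2+
\frac{\sigma^2}{\tau_\ell\prod_{\ell'\ne\ell}(\tau_{\ell'}^2-\tau_\ell^2)^2}.
\]
As $\sigma\to0$, we have $\beta_j\to(-1)^{j-1}$, and the condition number of $A$
tends to $\rho^{m-1}$. The entry $\Xi_{jk}$ vanishes unless $j$ and $k$ have equal
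parity. In that case its limit for $j\neq k$ has modulus at most
$2\rho^{-|j-k|/2}$. Bounding the norm of the symmetric matrix $\Xi$ by its absolute
row sums gives $\limsup\norm{\Xi}\le1+4/(\rho-1)=1+\eps$. Therefore
\[
\norm{R}_*\ge\frac{m+1}{1+\eps}-o(1),\qquad \resMR_m\le\sqrt{m+1}+o(1),
\]
uniformly in $Y$, and \eqref{eq:nuclear} holds for small $\sigma$.

For general $r$, take $A\otimes I_r$ and $\bm c\otimes I_r$. Then
$\diag(\beta_j)\otimes I_r$ is a residual. The principal submatrix of any Hermitian
residual that belongs to one of the $r$ copies satisfies \eqref{eq:constraint}, so
\eqref{eq:dual} holds with $\Xi\otimes I_r$ and $r$ times the left-hand side. This
proves \eqref{eq:nuclear}. Finally, $\norm{R}_*\le\sqrt{2r}\normF{R}$ for an LRM
residual by Proposition~\ref{prop:inertia}.
\end{proof}

The factor $\sqrt{(m+1)r}$ in \eqref{eq:nuclear} cannot be increased, because the MR
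residual has rank at most $(m+1)r$. For fixed $\eps$, the loss of NKS in this example
is at least a constant times $\sqrt{\log\kappa}$, where $\kappa$ is the condition
number of $A$. Such slow growth is consistent with the agreement between PMR and MR
observed in \cite{LunP24}. Giving up the form $\bm M\bm E_m^*$ does not remove the
loss.

\begin{corollary}\label{cor:rank}
In the example of Theorem~\ref{thm:gap}, let $\MM$ be any matrix of rank $k$ for
which \eqref{eq:mod} has a unique solution. Then
\[
\normF{R}\ge(1-\eps)\sqrt{\frac{(m+1)r}{2(r+k)}}\;\resMR_m .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:half}, the rank of $R$ is at most $2(r+k)$. Now apply
\eqref{eq:nuclear}.
\end{proof}

A modification that always stays within a constant factor of MR must therefore have
rank proportional to the order of $\HH_m$ as $m$ grows.

\section{The cost of the residual-minimizing modification}\label{sec:hard}
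We work in the Turing model. All input entries have rational real and imaginary
parts, written in binary. In this model the MR problem is solvable in polynomial
time, since it is a linear least squares problem with rational data in the monomial
Krylov basis.

\subsection{Set splitting}\label{sec:split}
Both reductions start from 2-2 set splitting, as do the reductions for discrepancy
problems in \cite{ChaNN11,SpiZ22}. An instance is a matrix
$B\in\{0,1\}^{N'\times N}$ with four ones in each row and at most three in each
column. We delete zero columns, so that $N/4\le N'\le N$. The instance is
\emph{satisfiable} if $B\bm x=0$ for some $\bm x\in\{\pm1\}^N$. It is
\emph{$\gamma$-unsatisfiable} if $B\bm x$ has at least $\gamma N'$ nonzero entries
for every $\bm x\in\{\pm1\}^N$. The following result is
\cite[Lemma~3.2]{SpiZ22}, which builds on \cite{Gur04}.

\begin{proposition}\label{prop:split}
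There is a constant $\gamma>0$ such that it is NP-hard to distinguish satisfiable
instances from $\gamma$-unsatisfiable ones.
\end{proposition}

Since modifications may be complex, we must also exclude complex solutions. We do
this by random hyperplane rounding \cite{GoeW95}.

\begin{lemma}\label{lem:round}
There is a constant $\eta\in(0,1)$ with the following property. If $B$ is
$\gamma$-unsatisfiable and $\bm z\in\spC^N$ has unimodular entries, then at least
$\gamma N/8$ entries of $B\bm z$ exceed $\eta$ in modulus.
\end{lemma}
\begin{proof}
Choose $\eta$ so that $\eta':=(3\eta)^{1/3}+\eta\le\gamma/2$. If
$|z_1+z_2+z_3+z_4|\le\eta$, then
\[
|z_1+z_2|\,|z_1+z_3|\,|z_2+z_3|=\bigl|\,|z_1+z_2+z_3|^2-1\bigr|\le3\eta .
\]
Hence the four numbers form two pairs whose sums have modulus at most $\eta'$. Let
$x_j$ be the sign of $\re(e^{\ii\vartheta}z_j)$, with $\vartheta$ uniform in
$[0,2\pi)$. Each of the two pairs receives equal signs with probability at most
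$\eta'/2$. So a row with $|(B\bm z)_k|\le\eta$ has $(B\bm x)_k\ne0$ with probability
at most $\gamma/2$. As $B\bm x$ always has at least $\gamma N'$ nonzero entries,
there must be at least $\gamma N'/2$ other rows.
\end{proof}

\subsection{Symmetric coefficient matrices}\label{sec:sym}
We first encode $B$ in an auxiliary problem of order $N$ that has a rank
constraint. We then realize that problem as the second step of a block Arnoldi
process.

Let $\eps=N^{-p}$, where $p$ is a sufficiently large integer constant. We write
$\Os(\xi)$ for a quantity of norm at most $N^{p_0}\xi$, with an absolute constant
$p_0$ that does not depend on $p$. Let $J$ be $B^TB$ with its diagonal set to zero,
so that
\begin{equation}\label{eq:J}
\bm z^*J\bm z=\norm{B\bm z}^2-4N'\qquad\text{if }|z_j|=1\text{ for all }j .
\end{equation}
Put $\rho=\eps^{-2}$, $\nu=\rho^{N+1}$, $w_j=\rho^j$, and $t_j=w_j^2$. Define the
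nonsingular matrices
\[
S=I-\tfrac{\eps}{2}J,\qquad Q=S^2,\qquad D=\diag(t_1,\dots,t_N),\qquad
W=\begin{bmatrix}\nu\bm w&t_2\bm e_2&\cdots&t_N\bm e_N\end{bmatrix}.
\]
For a Hermitian $Y$ of order $N$, let
\[
Z(Y):=Q-DY-YD,\qquad \Phi(Y):=\normF{Z(Y)}^2+2\normF{W^TY}^2 ,
\]
and set $\Phi_0:=2N^2-N-8\eps N'$.

\begin{lemma}\label{lem:reduced}
\leavevmode
\begin{enumerate}
\item[(a)] Let $B\bm x=0$ with $\bm x\in\{\pm1\}^N$, and put
$\bm q=-\frac12\rho\nu\bm x$ and $\hat D=-D+\bm q\bm w^T$. Then
$\hat DY+Y\hat D^T+Q=0$ has a unique real symmetric solution, and
$\Phi(Y)=\Phi_0+\Os(\eps^2)$.
\item[(b)] Let $B$ be $\gamma$-unsatisfiable. If $Z(Y)=Z'+\Os(\eps^2)$, where $Z'$ is
Hermitian with at most one positive and one negative eigenvalue, then
$\Phi(Y)\ge\Phi_0+2\eta^2\eps-\Os(\eps^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Z=Z(Y)$ and $E=DY+YD=Q-Z$. Define $\Omega$ as in \eqref{eq:constraint}, so
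that $\Omega_{jj}=1$ and $0<\Omega_{jk}\le2\eps^2$ for $j\ne k$. From
$Y_{jk}=E_{jk}/(t_j+t_k)$ we get
\begin{align}
2w_j(Y\bm w)_j&=\sum_k\Omega_{jk}E_{jk},\label{eq:Yw}\\
\normF{W^TY}^2&=\nu^2\norm{Y\bm w}^2
+\sum_{j\ge2}\sum_k\frac{t_j^2}{(t_j+t_k)^2}|E_{jk}|^2 .\notag
\end{align}
The weight in the last sum is $1+O(\rho^{-2})$ for $k<j$ and $O(\rho^{-2})$ for
$k>j$. Moreover, $Q=I-\eps J+\Os(\eps^2)$ and $J$ has zero diagonal. Consequently,
whenever $Z=\Os(1)$ and $Z_{jj}=1+\Os(\eps^2)$ for all $j$,
\begin{align}
\Phi(Y)&=2\nu^2\norm{Y\bm w}^2+\normF{Z}^2+\normF{Q-Z}^2+\Os(\eps^2)\notag\\
&=2\nu^2\norm{Y\bm w}^2+2\normF{Z}^2-N+2\eps\tr(JZ)+\Os(\eps^2).\label{eq:Phi}
\end{align}

(a) Let $Y$ be a real symmetric solution of $\hat DY+Y\hat D^T+Q'=0$, where
$Q'\in\{0,Q\}$, and put $\bm s=\rho\nu Y\bm w$. The equation says that
$E=Q'-\frac12(\bm x\bm s^T+\bm s\bm x^T)$. Inserting this into \eqref{eq:Yw} and
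using $w_j/(\rho\nu)\le\rho^{-2}$ gives
\[
x_js_j=\sum_k\Omega_{jk}Q'_{jk}+\Os(\eps^2)\norm{\bm s}_\infty .
\]
For $Q'=0$ this forces $\bm s=0$ and then $Y=0$, which proves unique solvability.
For $Q'=Q$ it gives $\bm s=\bm x+\Os(\eps^2)$. Hence $Z=\bm x\bm x^T+\Os(\eps^2)$ and
$\nu Y\bm w=\Os(\eps^2)$. The claim follows from \eqref{eq:J} and \eqref{eq:Phi}.

(b) We may assume $\Phi(Y)\le2N^2-N$, since otherwise there is nothing to prove.
Then $Z=\Os(1)$ and $\nu Y\bm w=\Os(1)$. By \eqref{eq:Yw},
$Z_{jj}=1+\Os(\eps^2)$, so \eqref{eq:Phi} applies. Write
$Z'=\bm f\bm f^*-\bm g\bm g^*$ with $\bm f\perp\bm g$. Then
$|f_j|^2=1+|g_j|^2+\Os(\eps^2)$, and therefore
\[
\normF{Z}^2\ge\norm{\bm f}^4-\Os(\eps^2)\ge N^2+2N\norm{\bm g}^2-\Os(\eps^2).
\]
Together with \eqref{eq:Phi} and $\Phi(Y)\le2N^2-N$, this gives
$\norm{\bm g}^2=\Os(\eps)$. Thus $Z=\bm z\bm z^*+\Os(\eps)$ with $z_j=f_j/|f_j|$.
Using \eqref{eq:Phi} once more,
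\[
\Phi(Y)\ge2N^2-N+2\eps\bigl(\norm{B\bm z}^2-4N'\bigr)-\Os(\eps^2),
\]
and $\norm{B\bm z}\ge\eta$ by Lemma~\ref{lem:round}.
\end{proof}

For block size $N$, Proposition~\ref{prop:inertia} allows $N$ eigenvalues of each
sign, whereas Lemma~\ref{lem:reduced}(b) allows only one. We design the first
Arnoldi block so that an unavoidable part of the residual uses up the other $N-1$.

\begin{theorem}\label{thm:sym}
There is a constant $\alpha>0$ such that it is NP-hard to approximate $\resNKS_2$
within a factor $1+n^{-\alpha}$, given a real symmetric negative definite $A$ of
order $n=3r$ and $\bm C\in\spR^{n\times r}$. The same holds if only real
modifications are allowed.
\end{theorem}
\begin{proof}
Let $r=N$ and
\[
\Delta=\diag(\rho^{-2},\rho,\dots,\rho),\qquad F=W^{-T}\Delta,\qquad
G=\tfrac12QF^{-T}.
\]
For a parameter $\mu>0$, define
\[
A=\begin{bmatrix}-\mu I&G^T&0\\ G&-D&W\\ 0&W^T&-\mu I\end{bmatrix},\qquad
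\bm C=\begin{bmatrix}2\mu F^TS^{-1}\\0\\0\end{bmatrix}.
\]
The matrices $S,Q,D,W,F,G$ and, for every $\bm x$, the vector $\bm q$ are rational,
of polynomial bit length, and independent of $\mu$. Recall that a nonsingular
rational matrix of polynomial bit length has an inverse of norm at most
$2^{\poly(N)}$. We write $\approx$ for equality up to $2^{\poly(N)}/\mu$, with a
polynomial independent of $\mu$ and $\bm x$. We can take $\mu=2^{\poly(N)}$ so large
that each of the finitely many such errors below is at most $\eps^2$, and that
$D-(GG^T+WW^T)/\mu$ is positive definite. Then $A$ is negative definite, and the
data are computable in polynomial time.

Since $F$, $G$, and $W$ are nonsingular, the three coordinate blocks serve as
$\bm V_1,\bm V_2,\bm V_3$. Write the Hermitian projected solution as
$\left[\begin{smallmatrix}\mu Y_1&Y_3^*\\Y_3&Y_2\end{smallmatrix}\right]$. The blocks
of its residual are
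\begin{equation}\label{eq:blocks}
\begin{aligned}
R_{11}&=2\mu^2(2F^TQ^{-1}F-Y_1)+G^TY_3+Y_3^*G, &\qquad R_{31}&=W^TY_3,\\
R_{21}&=\mu(GY_1-Y_3)-DY_3+Y_2G, & R_{32}&=W^TY_2,\\
R_{22}&=GY_3^*+Y_3G^T-DY_2-Y_2D, & R_{33}&=0 .
\end{aligned}
\end{equation}
Note that $GF^T=Q/2$, and put $\Psi=2\normF{\Delta}^2$. If $Y_3\approx F$ and
$\norm{Y_2}\le2^{\poly(N)}$, then $R_{31}\approx\Delta$, $R_{22}\approx Z(Y_2)$, and
\begin{equation}\label{eq:total}
\normF{R}^2\approx\Psi+\Phi(Y_2)+\normF{R_{11}}^2+2\normF{R_{21}}^2 .
\end{equation}

\emph{Satisfiable instances.} Take $\bm q$ from Lemma~\ref{lem:reduced}(a) and the
real modification $\MM=\diag(0,\bm q\bm w^T)$, which has the form
$\bm M\bm E_2^*$. On real symmetric matrices, \eqref{eq:mod} reads
\[
R_{11}=0,\qquad R_{21}+\bm q\bm w^TY_3=0,\qquad
R_{22}+\bm q\bm w^TY_2+Y_2\bm w\bm q^T=0 .
\]
Divide the first equation by $2\mu^2$ and the second by $\mu$. Up to a perturbation
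of the coefficients of size $2^{\poly(N)}/\mu$, we obtain the triangular system
\[
Y_1=2F^TQ^{-1}F,\qquad Y_3=GY_1,\qquad
\hat DY_2+Y_2\hat D^T+GY_3^T+Y_3G^T=0 .
\]
This system has polynomial bit length and is nonsingular by
Lemma~\ref{lem:reduced}(a). Hence, for $\mu$ as above, \eqref{eq:mod} has a unique
real symmetric solution. It satisfies $Y_3\approx F$ and $Y_2\approx Y$, with $Y$
from the lemma.

The modification is admissible. Otherwise two eigenvalues of the real matrix
$\HH_2+\MM$, possibly equal, would sum to zero. With corresponding eigenvectors
$\bm y,\tilde{\bm y}$, the real or the imaginary part of
$\bm y\tilde{\bm y}^T+\tilde{\bm y}\bm y^T$ would then be a nonzero real symmetric
solution of the homogeneous equation.

Finally, $\nu\bm w^TF=\rho^{-2}\bm e_1^T$ gives
$R_{21}\approx\bm x\bm e_1^T/(2\rho)$. By \eqref{eq:total},
\begin{equation}\label{eq:yes}
\normF{R}^2\le\Psi+\Phi_0+\Os(\eps^2).
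\end{equation}

\emph{$\gamma$-unsatisfiable instances.} We claim that every admissible
modification, real or complex, satisfies
\begin{equation}\label{eq:no}
\normF{R}^2\ge\Psi+\Phi_0+2\eta^2\eps-\Os(\eps^2).
\end{equation}
We may assume $\normF{R}^2\le\Psi+2N^2$. The right column of \eqref{eq:blocks} bounds
$Y_2$ and $Y_3$ by $2^{\poly(N)}$. The formula for $R_{11}$ then gives
$Y_1\approx2F^TQ^{-1}F$, and the one for $R_{21}$ gives $Y_3\approx F$. So
\eqref{eq:total} holds, and it shows that $R_{11}$, $R_{21}$, and $R_{32}$ are
$\Os(1)$.

Let $P$ be the principal submatrix of $R$ on the indices $2,\dots,N$ of the first and
third blocks. Then
\[
P=\rho\begin{bmatrix}0&I_{N-1}\\I_{N-1}&0\end{bmatrix}+\Os(1),
\]
so $P$ has $N-1$ eigenvalues of each sign, and $P^{-1}=\Os(\eps^2)$. Adjoin the
indices of the second block. The Schur complement of $P$ in this larger principal
submatrix is
\[
Z'=R_{22}+\Os(\eps^2)=Z(Y_2)+\Os(\eps^2).
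\]
By Proposition~\ref{prop:inertia} and interlacing, the larger submatrix has at most
$N$ eigenvalues of each sign. Its inertia is the sum of those of $P$ and $Z'$, so
$Z'$ has at most one eigenvalue of each sign. Lemma~\ref{lem:reduced}(b) and
\eqref{eq:total} now give \eqref{eq:no}.

For large $p$, the bounds \eqref{eq:yes} and \eqref{eq:no} differ by at least
$\eta^2N^{-p}$, and both are $O(N^{4p+1})$. The theorem follows from
Proposition~\ref{prop:split}.
\end{proof}

\subsection{Rank-one constant terms}\label{sec:rankone}
Theorem~\ref{thm:sym} leaves room for a good approximation algorithm, and its
instances are very ill conditioned. Both reservations disappear once a bounded
amount of nonnormality is allowed. Let $\mathcal A_K$ be the class of matrices
$A=TA_0T^{-1}$, of any order $n$, for which $\norm{T}\norm{T^{-1}}\le K$ and $A_0$ is
diagonal with entries in $-n^{-6}+\ii[0,1]$. For such $A$ the Lyapunov operator has
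condition number $O(K^3n^6)$ in the Frobenius norm.

\begin{theorem}\label{thm:approx}
There are constants $\alpha_1\ge\alpha_2>0$ such that, for every fixed integer
$K>\alpha_1/\alpha_2$, the following problem is NP-hard. Given $A\in\mathcal A_K$,
$\bm c\in\spC^n$, and $m$, distinguish between these two cases:
\begin{enumerate}
\item[(i)] some stabilizing modification at step $m$ has
$\normF{R}\le\alpha_1K^{-2}\norm{\bm c}^2$;
\item[(ii)] every admissible modification at every step up to $m$ has
$\normF{R}\ge\alpha_2K^{-1}\norm{\bm c}^2$.
\end{enumerate}
\end{theorem}

The proof exploits the classical ambiguity of phase retrieval, also used in
\cite{SahC91}: conjugating a factor of a polynomial does not change its modulus on
$\spR$. In Lemma~\ref{lem:poly}(b) we can thus keep $u$ fixed and let $v$ range over
exponentially many polynomials.

\begin{proof}
Let $B$ be a set splitting instance, where we may assume that $N$ exceeds any given
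constant. All constants in this proof are independent of $N$ and $K$.

\emph{The polynomials.} Let $d=5N$, and call $\omega_\ell=\ell/d$, $1\le\ell\le d$,
the \emph{marked nodes}. We identify the indices $\ell$ with the pairs $(j,\zeta)$,
where $1\le j\le N$ and $\zeta\in\{0,\pm1,\pm\ii\}$. Define
\[
h_\ell(\omega)=\bigl(1-(\omega-\omega_\ell)^2\bigr)^{2d^3}
\prod_{k\ne\ell}\Bigl(1-\frac{(\omega-\omega_\ell)^2}{(\omega_k-\omega_\ell)^2}\Bigr)^2 .
\]
Then $h_\ell$ equals $1$ at $\omega_\ell$ and $0$ at the other marked nodes. On
$[0,1]$, the first factor is at most $\exp(-2d^3(\omega-\omega_\ell)^2)$ and the
product is at most the reciprocal of that bound. Hence $0\le h_\ell\le1$ there.

Let $\xi=(K+\ii)/(K-\ii)$, a unimodular number with argument in $[\pi/(2K),2/K]$. For
$\bm k\in\{-K,\dots,K\}^d$, put
\[
v_{\bm k}=\frac34\Bigl(\sum_{j}\sum_{\zeta\ne0}h_{(j,\zeta)}\Bigr)
\prod_{\ell=1}^d\bigl(1+(\xi-1)h_\ell\bigr)^{K+k_\ell}
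\bigl(1+(\bar\xi-1)h_\ell\bigr)^{K-k_\ell}.
\]
These polynomials have a common degree $m$, with $Kd\le m=O(Kd^4)$, and a common
modulus on $\spR$. This modulus is at most $d$ on $[0,1]$, because there
$1+(\xi-1)h_\ell$ is a convex combination of $1$ and $\xi$. At the node
$\ell=(j,\zeta)$, the value of $v_{\bm k}$ is $0$ if $\zeta=0$ and
$\frac34\xi^{2k_\ell}$ otherwise. Every point of the unit circle lies within $2/K$ of
one of the available powers $\xi^{2k_\ell}$.

Let $u$ be the polynomial of degree $m$, with positive leading coefficient and zeros
in the open upper half plane, such that $|u|^2=1+|v_{\bm k}|^2$ on $\spR$. It does
not depend on $\bm k$. Its modulus at the node $(j,\zeta)$ is $1$ if $\zeta=0$ and
$\frac54$ otherwise. Choose unimodular $\psi_\ell$ with rational real and imaginary
parts such that
\[
\Bigl|\psi_\ell-\frac{u(\omega_\ell)}{|u(\omega_\ell)|}\Bigr|\le\frac1K .
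\]
This can be done in time $\poly(N,K)$. Indeed, $1+|v_{\bm k}|^2$ is a rational
polynomial of bit length $\poly(N,K)$ that is at least $1$ on $\spR$, so its zeros
have distance at least $2^{-\poly(N,K)}$ from $\spR$. All zeros of a rational
polynomial can be computed to $b$ bits in time polynomial in $b$ and the input
length \cite{Pan02}.

\emph{The matrix.} Let $n=8dm^2$ and $\delta=n^{-6}$. The grid $\{1/n,\dots,n/n\}$
contains the marked nodes, and we use it to index $\spC^n$. Let
$A_0=\diag(\ii\omega-\delta)$, with $\omega$ running over the grid. Let $\bm c_0$
equal $1$ at the marked nodes and $1/n$ elsewhere. Let $\mathcal S$ be the subspace
of all $\bm f\in\spC^n$ whose marked entries have the form
\begin{equation}\label{eq:S}
f_{(j,0)}=\psi_{(j,0)}\,a,\qquad
f_{(j,\zeta)}=\psi_{(j,\zeta)}\bigl(\tfrac54a+\tfrac34\zeta y_j\bigr)\quad(\zeta\ne0)
\end{equation}
for some $a\in\spC$ and $\bm y\in\ker B$. With $\Pi$ the orthogonal projector onto
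$\mathcal S$, define
\[
T=\Pi+K(I-\Pi),\qquad A=TA_0T^{-1}\in\mathcal A_K,\qquad \bm c=T\bm c_0 .
\]
These data are computable in time $\poly(N,K)$, and $\bm c$ is a cyclic vector
of $A$.

For each $j$, the functional
$\bm f\mapsto5\bar\psi_{(j,0)}f_{(j,0)}
-\sum_{\zeta\ne0}\bar\psi_{(j,\zeta)}f_{(j,\zeta)}$
has norm $\sqrt{29}$, vanishes on $\mathcal S$, and has modulus at least $1$ at
$\bm c_0$. These functionals have disjoint supports, so
$\norm{(I-\Pi)\bm c_0}^2\ge N/29$ and
\begin{equation}\label{eq:cnorm}
K^2N/29\le\norm{\bm c}^2\le6K^2N .
\end{equation}

For a polynomial $p$ of degree at most $m$, write $\tilde p=p(-\ii A_0)\bm c_0$, so
that $\hat p=T\tilde p$. The entries of $\tilde p$ are those of $\bm c_0$ multiplied
by $p(\omega+\ii\delta)$. Let $\norm{p}_\infty$ be the maximum of $|p|$ on $[0,1]$.
Markov's inequality $\norm{p'}_\infty\le2m^2\norm{p}_\infty$ yields
\begin{equation}\label{eq:markov}
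|p(\omega+\ii\delta)-p(\omega)|\le n\delta\norm{p}_\infty\quad(\omega\in[0,1]),
\qquad \norm{p}_\infty\le2n\norm{\tilde p}.
\end{equation}
The first bound follows from Taylor expansion, since
$e^{2m^2\delta}-1\le n\delta$. For the second, every point of $[0,1]$ is within
$1/n$ of the grid, so
$\norm{p}_\infty\le n\norm{\tilde p}+(2m^2/n+n\delta)\norm{p}_\infty$.

\emph{Satisfiable instances.} Let $B\bm x=0$ with $\bm x\in\{\pm1\}^N$. Choose $\bm k$
such that $|\xi^{2k_\ell}-\psi_\ell\zeta x_j|\le2/K$ for all $\ell=(j,\zeta)$ with
$\zeta\ne0$, and put $v=v_{\bm k}$. By \eqref{eq:markov}, the marked entries of
$\tilde u$ are within $3/K$ of \eqref{eq:S} with $(a,\bm y)=(1,0)$. Those of
$\tilde v$ are within $3/K$ of \eqref{eq:S} with $(a,\bm y)=(0,\bm x)$. The unmarked
entries of both vectors are $O(d/n)$. Hence
\[
\norm{\hat u}^2=\norm{\Pi\tilde u}^2+K^2\norm{(I-\Pi)\tilde u}^2=O(N),
\]
and likewise $\norm{\hat v}^2=O(N)$. By Lemma~\ref{lem:poly}(b), some stabilizing
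modification has $\normF{R}=O(N)$. With \eqref{eq:cnorm}, this gives (i).

\emph{$\gamma$-unsatisfiable instances.} Let $\theta\in(0,1)$ be a small constant,
and suppose that an admissible modification at some step up to $m$ has
$\normF{R}\le\theta^2KN$. We derive a contradiction, which by \eqref{eq:cnorm} proves
(ii) with $\alpha_2=\theta^2/6$.

Put $R_0=T^{-1}RT^{-1}$, so that $\normF{R_0}\le\normF{R}\le n$. By
Proposition~\ref{prop:inertia}, there are polynomials $p_1,p_2$ of degree at most $m$
with
\[
R_0=\tilde p_1\tilde p_1^*-\tilde p_2\tilde p_2^*,\qquad
\tilde p_1\perp\tilde p_2,\qquad
\norm{\tilde p_1}^2,\ \norm{\tilde p_2}^2\le n .
\]
Lemma~\ref{lem:poly}(a) gives $|p_1|^2-|p_2|^2=1$ on $\spR$. By \eqref{eq:markov},
every marked diagonal entry of $R_0$ is therefore $1+O(n^4\delta)=1+O(n^{-2})$.

Now let $R'=\Pi R_0\Pi$. The form of $T$ implies
$\normF{R_0-R'}\le\normF{R}/K\le\theta^2N$. As $R_0-R'$ has rank at most four,
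$\norm{R_0-R'}_*\le2\theta^2N$. This norm dominates the sum of the moduli of the
diagonal entries, so for large $N$
\begin{equation}\label{eq:diag}
\sum_{\ell\text{ marked}}|R'_{\ell\ell}-1|\le3\theta^2N .
\end{equation}

Let $(a^{(1)},\bm y^{(1)})$ and $(a^{(2)},\bm y^{(2)})$ be the parameters
\eqref{eq:S} of $\Pi\tilde p_1$ and $\Pi\tilde p_2$. Collect them in the vectors
$\bm a=(a^{(1)},a^{(2)})$ and $\bm y_j=(y^{(1)}_j,y^{(2)}_j)$ of $\spC^2$, and let
$[\bm f,\bm g]=f_1\bar g_1-f_2\bar g_2$. The diagonal entry of $R'$ at $(j,0)$ is
$[\bm a,\bm a]$, and the one at $(j,\zeta)$ with $\zeta\ne0$ is
\[
\tfrac{25}{16}[\bm a,\bm a]+\tfrac{15}{8}\re\bigl(\zeta[\bm y_j,\bm a]\bigr)
+\tfrac{9}{16}[\bm y_j,\bm y_j].
\]
Call $j$ \emph{good} if these five entries are within $\theta$ of $1$. By
\eqref{eq:diag}, all but at most $3\theta N$ indices are good. For good $j$, sums and
differences of the five entries show that
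\[
[\bm a,\bm a]=1+O(\theta),\qquad[\bm y_j,\bm a]=O(\theta),\qquad
[\bm y_j,\bm y_j]=-1+O(\theta).
\]
The vector $\bm b=a^{(1)}\bm y^{(2)}-a^{(2)}\bm y^{(1)}$ lies in $\ker B$, and for
good $j$
\[
|b_j|^2=|[\bm y_j,\bm a]|^2-[\bm a,\bm a]\,[\bm y_j,\bm y_j]=1+O(\theta).
\]
Set $z_j=b_j/|b_j|$ for good $j$ and $z_j=1$ otherwise. Every row of $B$ whose four
indices are good gives an entry of $B\bm z$ of size $O(\theta)$, and there are at most
$9\theta N$ other rows. For small $\theta$ this contradicts Lemma~\ref{lem:round}.

The theorem now follows from Proposition~\ref{prop:split}.
\end{proof}

\begin{corollary}\label{cor:approx}
Let $r=1$. For fixed $K$ as in Theorem~\ref{thm:approx}, it is NP-hard to approximate
$\resNKS_m$ on $\mathcal A_K$ within any factor smaller than
$(\alpha_2/\alpha_1)K$. On the class of all complex stable matrices, it is NP-hard to
approximate it within a factor $n^{1/12}$. Both statements remain true if the
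infimum is taken over stabilizing modifications only.
\end{corollary}
\begin{proof}
Here approximation within a factor $\phi$ means returning a number between the
infimum and $\phi$ times the infimum. Cases (i) and (ii) bound both versions of the
infimum, which gives the first statement. The reduction is polynomial in $N$ and
$K$, so we may also take $K=N$. Then $n=O(N^{11})$, which gives the second.
\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}
We have identified two limits of the LRM framework of \cite{LunP24}. The first is
unconditional: even for symmetric $A$, every modification can lose a factor of order
$\sqrt m$ against MR. The second is computational: unless $\mathrm P=\mathrm{NP}$, no
polynomial-time procedure solves the NKS problem for all symmetric matrices, or
approximates its value within a constant factor for all stable matrices. Randomized
procedures such as sketching are excluded as well, unless
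$\mathrm{NP}\subseteq\mathrm{BPP}$.

These are worst-case statements, and they do not contradict the good behavior
reported in \cite{LunP24}. The examples behind Theorems~\ref{thm:gap}
and~\ref{thm:sym} have exponentially large condition numbers and very small relative
residuals. We have not shown that $\sqrt{(m+1)/2}$ is the largest possible loss of
NKS for symmetric $A$. Theorem~\ref{thm:sym} needs a growing block size and allows
modifications that are not stabilizing, as the definition of NKS does.
Theorem~\ref{thm:approx} is free of these restrictions, but it uses complex nonnormal
matrices.

It would be interesting to know whether the symmetric block problem remains hard for
polynomially bounded condition numbers, and whether it can be approximated within a
constant factor in polynomial time.

\end{document}
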